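# THE LOCAL REALISATION OF PREFERRED POINT GEOMETRIES AND THE CURVATURE OF TOTALLY FLAT FAMILIES

Claude

*Autonomous unpublished manuscript*

The preferred point geometry of a parametric family consists of the mean and the covariance of the score at one parameter value when the data come from another. The converse problem, of deciding which abstract preferred point geometries belong to a family, is considered. Three linear identities and one moment condition, none beyond the fourth order, are necessary. When the moment condition holds strictly at a point, they are shown to be sufficient for exact realisation near that point. Neither strictness nor locality can be dropped. If only the covariance is prescribed, the corresponding strict conditions give a single family on a whole compact manifold, exact near the diagonal. As an application, the geometries of totally flat families are classified locally, apart from the boundary case. In particular, a surface of curvature $K$ is locally the Fisher geometry of a totally flat family if $|K|<(\sqrt{10}-1)/2$, and only if $|K|\le(\sqrt{10}-1)/2$.

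*AMS subject classifications.* Primary 62B11; secondary 53B12.

*Key words and phrases.* Bartlett identities, embedding theorem, Kullback–Leibler divergence, moment problem, preferred point, statistical curvature, total flatness.

**1. Introduction.** A geometric structure is usually abstracted from examples, and one then asks whether the abstraction has admitted anything new. For Riemannian metrics, Nash (1956) showed that it has not. When two structures are induced together, the relations between them must first be found. The two fundamental forms of a surface, for instance, are tied by the equations of Gauss and Codazzi, and Bonnet's theorem says that locally there are no other ties.

The same question arises in statistics. The work of Rao (1945), Efron (1975) and Amari (1990) equips a parametric family with a metric and a skewness tensor. Lauritzen (1987) asked whether every such pair comes from a family, and Lê (2005, 2007) proved that on a compact manifold it does. Matumoto (1993) showed that every such pair comes from an abstract divergence through the construction of Eguchi (1983) [see Ciaglia, Marmo, Pacelli, Schiavone and Zampini (2026) for recent developments]. In all these results the prescribed objects depend on a single point of the manifold.

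Inference generally involves two points, the true value $\phi$ and the value $\theta$ being entertained. Critchley, Marriott and Salmon (1993, 1994) accordingly based their preferred point geometry on

$$\mu^\phi(\theta)=\mathbf E_\phi[s(\theta)],\qquad g^\phi(\theta)=\mathbf{Cov}_\phi[s(\theta)],$$

where $s$ is the score. They showed that the Kullback–Leibler divergence is half a squared $g^\phi$-distance under a condition called total flatness. They asked for a direct characterisation of this condition and gave one for full exponential families. Behind their question lies a more basic one: which pairs $(\mu^\phi,g^\phi)$ occur at all? The two functions are tied by the identities of Bartlett (1953) and by the Cramér–Rao inequality. Their derivatives involve moments of every order, so one might expect an unending list of further restrictions.

We show that, locally and away from a boundary case, the list ends at the fourth order. Three linear identities and the strict solvability of one finite moment problem guarantee a regular family with exactly the prescribed mean and covariance functions near a point. The data need only be smooth.

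Section 2 gives the background, including the earlier results (Theorem 1), and sets out the conditions. Section 3 contains the local realisation theorem (Theorem 2) and shows that its two restrictions are needed (Theorem 3). It also treats the metric alone on a compact manifold (Theorem 4). Section 4 applies Theorem 2 to total flatness and obtains sharp curvature bounds. We do not classify the boundary case.

**2. Preferred point geometries and their moments.** Throughout, $M$ is an $n$-dimensional manifold without boundary, and smooth means $C^\infty$. For functions of $(\phi,\theta)$ we write $D_i=\partial/\partial\phi^i$ and $\partial_i=\partial/\partial\theta^i$. A vertical bar denotes evaluation on the diagonal $\theta=\phi$.

2.1. *Regular families.* Put $\ell=\ln p(x,\theta)$, $s_i=\partial_i\ell$ and $h_{ij}=\partial_i\partial_j\ell$.

DEFINITION. A family of positive densities $p(x,\theta)$, smooth in $\theta$, is *regular* if every derivative of $\ell$ at $\theta$, of order at least one, has moments of all orders under $p(x,\phi)$, bounded locally uniformly in $(\phi,\theta)$.

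By Sobolev's inequality in the parameters, this justifies every differentiation under an integral sign below.

DEFINITION. A *preferred point geometry* consists of a function $d(\phi,\theta)$ and a metric $g^\phi(\theta)$ in the variable $\theta$, both smooth near the diagonal, such that $d$ and its first derivatives vanish on the diagonal. We put

$$\mu_i=\mu_i^\phi(\theta)=-\partial_i d,\qquad G_{ij}=g^\phi_{ij}+\mu_i\mu_j .$$

A regular family *realises* the geometry on a set of pairs $(\phi,\theta)$ if, on that set, $d=\mathbf E_\phi[\ell(\phi)-\ell(\theta)]$ and $g^\phi(\theta)=\mathbf{Cov}_\phi[s(\theta)]$.

For a family, $d$ is the Kullback–Leibler divergence, and $\mu$ and $G$ are the first two moments of the score. Prescribing $d$ is locally the same as prescribing a closed form $\mu^\phi$ which vanishes at $\phi$.

2.2. *Earlier results.* A geometry is *totally flat* if, for each $\phi$, there are coordinates near $\phi$ in which $g^\phi(\theta)$ is constant and $\mu^\phi(\theta)$ is linear in $\theta-\phi$. These affine coordinates may depend on $\phi$.

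THEOREM 1.

(i) [*Lê* (2005, 2007)]. *On a compact manifold, any metric and any symmetric 3-tensor are the second and third moments of the score of a family on a finite sample space.*

(ii) [*Critchley, Marriott and Salmon* (1994)]. *A family with flat $g^\phi$ is totally flat if and only if, locally, its Kullback–Leibler divergence is half the squared $g^\phi$-distance. A full exponential family is totally flat if and only if its log-likelihood is quadratic in the canonical parameter.*

2.3. *Compatibility and admissibility.* For any geometry define

$$g_{ij}=G_{ij}|,\qquad T_{ijk}=D_kG_{ij}|,\qquad F_{kl,ij}=D_kD_lG_{ij}|, \tag{1}$$

$$2Q_{ijkl}=F_{il,jk}+F_{jl,ik}+F_{kl,ij}-\partial_lT_{ijk}. \tag{2}$$

In (2), $T$ is regarded as a function on $M$.

DEFINITION. The geometry is *compatible* if the following hold at every point:

(B1) $g_{ij}=D_i\mu_j|$;

(B2) $T_{ijk}=(D_iD_k\mu_j-D_j\partial_k\mu_i)|$;

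(B3) $Q_{ijkl}$ is totally symmetric.

The right side of (B2) is the skewness tensor which Eguchi's construction attaches to $d$. It is always totally symmetric.

DEFINITION. A compatible geometry is *admissible* at $\theta_0$ if there are a random vector $s$ and a random symmetric matrix $h$, with $\mathbf E(|s|^4+|h|^2)<\infty$, such that at $\theta_0$

$$\begin{gathered}
\mathbf E s_i=0,\qquad \mathbf E(h_{ij}+s_is_j)=0,\\
\mathbf E s_is_j=g_{ij},\qquad \mathbf E s_is_js_k=T_{ijk},\qquad \mathbf E s_is_js_ks_l=Q_{ijkl},\\
\mathbf E h_{ij}s_k=D_k\partial_j\mu_i|,\qquad \mathbf E(h_{kl}+s_ks_l)s_is_j=F_{kl,ij},\\
\mathbf E(h_{kl}+s_ks_l)h_{ij}=D_kD_l\partial_j\mu_i| .
\end{gathered}\tag{3}$$

It is *strictly admissible* if $(s,h)$ can be chosen to have a Lebesgue density.

These notions do not depend on the coordinates (see the remark after Lemma 2).

Let $\mathcal O$ be the set of triples of second, third and fourth moments of centred densities on $\mathbf R^n$. It is convex. It is also open, since multiplying a density by bounded factors close to 1 moves its moments in every direction. Strict admissibility is equivalent to the following two conditions:

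(a) $(g,T,Q)\in\mathcal O$;

(b) the covariance matrix of $(s_i,\ s_is_j,\ h_{ij})_{i\le j}$, computed formally from (3), is positive definite.

Indeed, given (a) and (b), we can take $h$ to be its formal regression on $(1,s_i,s_is_j)$ plus an independent normal error. Thus (a) is a condition on kurtosis. Condition (b) says that some of Efron's curvature remains, in every direction, after regression on quadratic functions of the score. For $n\le2$, (b) implies (a), because nonnegative quartics in two variables are sums of squares [Hilbert (1888)].

**3. The realisation theorems.** Our main result is the following.

THEOREM 2.

(i) *The geometry of a regular family is compatible and everywhere admissible.*

(ii) *If a compatible geometry is strictly admissible at $\theta_0$, then there are a neighbourhood $U$ of $\theta_0$ and a regular family on $U$ which realises it on $U\times U$.*

The proof is given in the Appendix.

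The family constructed is a countable mixture, with the label observed, of trivariate normal families and one family on a finite set. A finite sample space cannot serve in general, since it makes $d$ a finite sum of products of a function of $\phi$ and a function of $\theta$.

EXAMPLE 1. Take a regular family for which $(s,h)$ has a density at $\theta_0$. Add to its divergence any smooth function of order $|\theta-\phi|^5$. Independently, add to $g^\phi$ any smooth symmetric tensor of order $|\theta-\phi|^3$. Nothing in (1)–(3) or (B1)–(B3) changes, so near $\theta_0$ the result is again the geometry of a regular family.

The next example marks the limits of the theorem.

EXAMPLE 2. Let $\psi$ be smooth on $I=(-1,1)$, not analytic at 0, and so close to $\theta^2/2$ in $C^4$ that $(\psi'',\psi''',\psi''''+3\psi''^2)\in\mathcal O$ throughout. For $\varepsilon\ge0$ put

$$d=\psi(\theta)-\psi(\phi)-\psi'(\phi)(\theta-\phi)-\frac{\varepsilon}{24}(\theta-\phi)^4,\qquad g^\phi(\theta)=\psi''(\phi).$$

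THEOREM 3. *The geometry of Example 2 is compatible.*

(i) *For $\varepsilon=0$ it is everywhere admissible, but no regular family realises it near $(0,0)$.*

(ii) *For all small $\varepsilon>0$ it is everywhere strictly admissible, but no regular family on $I$ realises it on a neighbourhood of the diagonal.*

The proof is given in the Appendix.

The second obstruction disappears if only the metric is prescribed. Given $g^\phi$ alone, define $g$, $T$ and $Q$ by (2) and

$$g_{ij}=g^\phi_{ij}|,\qquad T_{ijk}=D_kg^\phi_{ij}|,\qquad F_{kl,ij}=D_kD_lg^\phi_{ij}|+g_{ik}g_{jl}+g_{il}g_{jk}.$$

Under (B1) this agrees with (1).

THEOREM 4. *Let $g^\phi$ be a preferred point metric on a compact manifold $M$. Suppose that $T$ and $Q$ are totally symmetric and that $(g,T,Q)\in\mathcal O$ at every point. Then there is a regular family on $M$ with $\mathbf{Cov}_\phi[s(\theta)]=g^\phi(\theta)$ on a neighbourhood of the whole diagonal.*

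The proof is given in the Appendix.

By Theorem 2(i) the hypotheses are necessary if $\mathcal O$ is replaced by its closure. Theorem 1(i) prescribes $g^\phi$ to first order along the diagonal. Theorem 4 prescribes it on a neighbourhood, at the price of an infinite sample space.

**4. Total flatness.** Let $g$ be a Riemannian metric and put $v=\exp_\phi^{-1}\theta\in T_\phi M$. A totally flat geometry satisfying (B1), with Fisher metric $g$, has the form

$$d=\tfrac12|\Psi|^2,\qquad g^\phi_{ij}=\langle\partial_i\Psi,\partial_j\Psi\rangle . \tag{4}$$

Here $\Psi(\phi,\theta)=v+O(|v|^2)\in T_\phi M$ gives the affine coordinates. It is the inverse exponential map of $g^\phi$ at $\phi$, and so is smooth. The problem is to decide which $g$ and $\Psi$ come from families.

Let $R$ be the curvature tensor of $g$, with $R(x,y,y,x)$ the sectional curvature for orthonormal $x,y$. Define a bilinear form on symmetric matrices by

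$$\rho(xx^t,yy^t)=\tfrac23R(x,y,y,x).$$

A symmetric 4-tensor is also regarded as such a form.

THEOREM 5. *The geometry* (4) *is compatible if and only if*

$$\Psi=v-\tfrac1{18}C(v,v,v,\cdot)+O(|v|^4) \tag{5}$$

*for a field $C$ of symmetric 4-tensors. If a regular family realises it, then $C$ is the covariance of $h$ in normal coordinates, and at every point*:

(i) *some centred random vector has covariance $g$, third moments zero and fourth cumulant $-C$*;

(ii) *for all symmetric matrices $X$ and $Y$, in an orthonormal frame,*

$$C(X,X)+2\left(\tfrac13C+\rho\right)(X,Y)+2\operatorname{tr}Y^2-C(Y,Y)\ge0 .$$

*Conversely, suppose that at $\theta_0$ the vector in* (i) *can be taken to have a density and the form in* (ii) *is positive definite. Then every smooth $\Psi$ satisfying* (5) *belongs, near $\theta_0$, to a totally flat regular family.*

The proof is given in the Appendix.

The conditions can be solved explicitly in the isotropic cases. Put $K_*=(\sqrt{10}-1)/2=1.081\ldots$.

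COROLLARY.

(i) *Efron's curvature of a totally flat regular curve satisfies $\gamma^2\le9/5$. Every smooth function of arc length with values in $(0,9/5)$ occurs locally as $\gamma^2$.*

(ii) *The Fisher metric of a totally flat regular family has all its sectional curvatures in $[-K_*,K_*]$. Every surface with $|K(\theta_0)|<K_*$ is, near $\theta_0$, the Fisher geometry of such a family.*

(iii) *For $n\ge3$, constant curvature $K$ occurs locally if $-K_*-1<(n-1)K<K_*$, and only if the corresponding weak inequalities hold.*

(iv) *If one connected coordinate chart is affine for every $\phi$, a totally flat regular family has there a sufficient statistic with a normal location distribution.*

The proof is given in the Appendix.

Part (iv) explains why the exponential families of Theorem 1(ii) gave only normal examples. When the affine coordinates move with the preferred point, the unit sphere and the hyperbolic plane of curvature $-1$ both occur locally, whereas a sphere of radius $0.9$ does not.

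## APPENDIX

NOTATION. Let $\mathbf T=(\mathbf R/2\pi\mathbf Z)^n$, and let $\operatorname{av}$ denote the mean over $\mathbf T$. Put $t=\theta-\phi$ and $\Delta f=f(\theta)-f(\phi)$. We write $\partial$ for the differential in $\theta$ and $\odot$ for the symmetric product.

We work with *pairs* $A=(d,G)$, with no positivity assumed. A pair is compatible if $d=O(|t|^2)$ and (B1)–(B3) hold. These conditions are linear. A derivative or Taylor term of $d$ of order $m$, or of $G$ of order $m-2$, has *weight* $m$.

Auxiliary families may have singular information. If families with pairs $A_j$ are mixed with constant *masses* $w_j$, and the label is observed, the resulting pair is $\sum w_jA_j$. A constant family has pair zero, so it is enough that the total mass be at most 1. The independent product of two families has the pair

$$A+A'+(0,\ 2\,\partial d\odot\partial d'). \tag{6}$$

To a smooth function $u$ we attach the pair

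$$A_u=\Big(e^{u(\phi)}(e^{\Delta u}-1-\Delta u),\ \ e^{u(\phi)}\,\partial u(\theta)\odot\partial u(\theta)\Big).$$

The pair of a regular family is the integral of $A_{\ell(x,\cdot)}$ over the sample space.

Write $S(F)_{ijkl}=F_{il,jk}+F_{jl,ik}+F_{kl,ij}$. We need three facts about this map.

(S1) It is onto the tensors symmetric in $i,j,k$. Indeed, it sends $(\xi\odot\eta)\otimes\xi^2-\frac12\xi^2\otimes(\xi\odot\eta)$ to $\frac32\xi^3\otimes\eta$.

(S2) $S(F)$ is totally symmetric if and only if $F_{kl,ij}=F_{ij,kl}$. For necessity, compare its values at $(x,x,y,y)$ and $(y,y,x,x)$. Sufficiency is immediate.

(S3) Its kernel therefore consists of the $F$ with this symmetry and zero total symmetrisation. This is the usual space of algebraic curvature tensors. It is spanned by the forms $F(xx,yy)=(\xi(x)\eta(y)-\xi(y)\eta(x))^2$ with $\xi,\eta\in\mathbf Z^n$.

Finally we define a linear projection $\Pi$ onto the compatible pairs on $\mathbf T$. First subtract $d(\phi,\phi)+\sum_i\partial_id(\phi,\phi)\sin t^i$ from $d$. Then add to $G$ terms of degree 0, 1 and 2 in the $\sin t^i$, with coefficients depending on $\phi$, so as to secure (B1), (B2) and (B3) in turn. The last step uses a fixed right inverse in (S1). The coefficients are fixed linear combinations of derivatives of order at most four at $(\phi,\phi)$. They vanish on any open set of $\phi$ where the pair was already compatible.

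The first lemma supplies exact realisations. As in Nash (1956), errors are passed on to successively higher frequencies. Step 2 solves an underdetermined linear differential equation algebraically, in the manner of Gromov (1986).

LEMMA 1. *There are a compatible pair $A_0$ on $\mathbf T$, an integer $k_0$ and $\delta_0>0$ with the following property. If $A$ is smooth and compatible and $\|A\|_{C^{k_0}}<\delta_0$, then $A_0+A$ is the pair of a regular family on $\mathbf T$.*

PROOF. For real trigonometric polynomials $a,b,c,f$ on $\mathbf T$, let $\mathcal N(a,b,c,f)$ be the family

$$X_1=a(\theta)+Z_1,\qquad X_2=b(\theta)X_1+c(\theta)+Z_2,\qquad X_3=f(\theta)+Z_3,$$

where the $Z_i$ are independent standard normal variables. Its divergence is

$$\tfrac12\big[(\Delta a)^2+(\Delta b)^2+(a(\phi)\Delta b+\Delta c)^2+(\Delta f)^2\big]. \tag{7}$$

Its $G$ is a fixed polynomial in the values of $a,b,c,f$ at $\phi$ and $\theta$ and their first derivatives at $\theta$.

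The degree of a Fourier mode will mean the sum of the moduli of its frequencies. The norm $\|\cdot\|$ will mean the sum of the moduli of the Fourier coefficients. Let $V$ be the span of the pairs of the families $\mathcal N(0,0,c,f)$ with $c,f$ of degree at most 4. It is finite-dimensional. By (6) it contains $(0,\partial(\Delta c)^2\odot\partial(\Delta f)^2)$ for all such $c,f$.

*Claim.* There is $N=N(n)\ge8$ as follows. Let $A$ be a compatible trigonometric polynomial pair of degree at most $L$, where $L\ge2$, with $\|A\|\le1$. Then some finite positive combination of families $\mathcal N$ has the pair

$$A+B+E,\qquad B\in V,\quad \|E\|\le1/L,\quad \deg E\le NL .$$

Further, the total mass, $\|B\|$, and the degrees and norms of all the $a,b,c,f$ used are at most $L^N$.

In proving the claim, call a quantity *moderate* if it is bounded by a power of $L$ depending only on $n$. All degrees will be $O(L)$.

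*Step 1: the divergence.* Put $z_j=e^{it^j}-1$. Geometric sums give

$$e^{ik\cdot t}-1=\sum_j z_jR_j,$$

where $R_j$ is a sum of $|k_j|$ signed Fourier modes. Iterating, a trigonometric polynomial in $(\phi,\theta)$ of degree $O(L)$ and moderate norm has a Taylor expansion in $z$ to any fixed order. The coefficients are functions of $\phi$. They and the factors in the remainder have degree $O(L)$ and moderate norm.

If $d=O(|t|^2)$, we obtain $d=\sum z_jR_j$ with $R_j|=0$. Now $z_j=e^{-i\phi^j}\Delta e^{i\theta^j}$. Also, any $R=\sum_k a_k(\phi)e^{ik\cdot\theta}$ with $R|=0$ equals $\sum_k a_k(\phi)\Delta e^{ik\cdot\theta}$. Taking real parts gives a finite sum

$$d=\sum w\,a(\phi)\,\Delta b\,\Delta c. \tag{8}$$

Here $a,b,c$ are real with norm at most 1, and $c$ has degree 1. Signs are absorbed into $a$, so that $w>0$, and $\sum w$ is moderate.

By (7), the family $\mathcal N_\varepsilon=\mathcal N(\varepsilon a,\varepsilon b,\varepsilon^{-2}c,0)$ has divergence

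$$a(\phi)\Delta b\,\Delta c+\tfrac12\varepsilon^{-4}(\Delta c)^2+O(\varepsilon^2), \tag{9}$$

the error being measured in $\|\cdot\|$. Combine these families with the masses $w$ of (8). The middle terms of (9) add up to the first component of a moderate element $B_1\in V$. Let $d'$ be the sum of the errors and put $E_1=\Pi(d',0)$. Then $\|E_1\|\le1/(2L)$ for a moderate value of $1/\varepsilon$. The combination has the pair

$$A+B_1+E_1-(0,H),$$

where $(0,H)$ is compatible, of degree $O(L)$ and of moderate norm. It remains to supply $(0,H)$.

*Step 2: decomposition of $H$.* By compatibility and (S2), $H=O(|t|^2)$ and its leading coefficient satisfies $F_{kl,ij}=F_{ij,kl}$. Write $H$ in the basis $\partial z_i\odot\partial z_j$. Expand it into terms of degree $m=2,3,4$ in $z$ and a remainder of order 5.

For linear forms $\xi,\eta$ in $z$ put

$$X=\xi^m(\partial\eta)^2,\qquad Y=\xi^{m-1}\eta\,\partial\xi\odot\partial\eta,\qquad Z=\xi^{m-2}\eta^2(\partial\xi)^2 .$$

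Then

$$\begin{aligned}
\partial(\xi^m)\odot\partial(\eta^2)&=2mY,\\
\partial(\xi^{m-2}\eta^2)\odot\partial(\xi^2)&=4Y+2(m-2)Z,\\
\partial(\xi^{m-1}\eta)\odot\partial(\xi\eta)&=X+mY+(m-1)Z .
\end{aligned}$$

For $m\ge3$ these equations can be solved for $X$, and the tensors $X$ span all terms of degree $m$. For $m=2$ they give $X+Z$, and these span the terms with the stated symmetry. Hence each of the three Taylor terms is a combination, with coefficients depending on $\phi$, of products $\partial\kappa\odot\partial\kappa'$. Here $\kappa$ and $\kappa'$ are forms in $z$ of degrees $m$ and 2.

By the case $m=3$, the remainder is a sum of terms $r\,\partial\kappa\odot\partial\kappa'$ with $r=O(|t|^2)$, $\kappa$ cubic and $\kappa'$ quadratic. For these we use

$$2r\,\partial\kappa\odot\partial\kappa'=\partial(r\kappa)\odot\partial\kappa'+\partial(r\kappa')\odot\partial\kappa-\partial r\odot\partial(\kappa\kappa').$$

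Functions of $\phi$ commute with $\partial$. Therefore

$$H=\sum_{2\le|\alpha|\le5}\partial d_\alpha\odot\partial z^\alpha,\qquad d_\alpha=O(|t|^2).$$

As in Step 1, each $z^\alpha$ is a combination, with coefficients depending on $\phi$, of products $\Delta f\,\Delta f'$ with $f,f'$ real and of degree at most 4. By polarisation we may take $f=f'$. Move the coefficients into $d_\alpha$, take real parts and apply (8). This gives

$$H=\sum w\,\partial\big(a(\phi)\Delta b\,\Delta c\big)\odot\partial(\Delta f)^2, \tag{10}$$

with bounds as in (8), $\deg f\le4$ and $\|f\|\le1$.

*Step 3: realisation of $H$.* For each term of (10) take $\mathcal N(\varepsilon a,\varepsilon b,\varepsilon^{-2}c,\lambda f)$ with mass $w/\lambda^2$, using a new $\varepsilon$. By (6) its contribution has three parts:

- $w/\lambda^2$ times the pair of $\mathcal N_\varepsilon$;
- an element of $V$;
- $w\,(0,\partial d_\varepsilon\odot\partial(\Delta f)^2)$, where $d_\varepsilon$ is (9).

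The third part is the required term of (10), plus an element of $V$, plus $O(wL\varepsilon^2)$. Choose first $1/\varepsilon$ and then $\lambda$ to be large powers of $L$. The errors and the first parts then add up to at most $1/(2L)$. This proves the claim.

*Step 4: summation.* Let $A$ now be smooth and compatible, and put $L_j=N^j$. Cut the Fourier series of $A$ at the degrees $L_j-4$ and apply $\Pi$, which raises degrees by at most 4. We obtain $A=\sum_{j\ge1}A_j$ with $A_j$ compatible and of degree at most $L_j$. For every $q$, the sum $\sum\|A_j\|L_j^q$ is bounded by a multiple of some $C^k$ norm of $A$.

Put $E_0=0$. At stage $j$ let $r_j=\|A_j-E_{j-1}\|$. Apply the claim to $(A_j-E_{j-1})/r_j$ and multiply the masses by $r_j$; if $r_j=0$, do nothing. The resulting pair is

$$A_j-E_{j-1}+B_j+E_j,$$

where $E_j$ is compatible, $\deg E_j\le L_{j+1}$ and $\|E_j\|\le r_j/L_j$. Thus $r_{j+1}\le\|A_{j+1}\|+r_j/L_j$, and for every $q$

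$$\sum_j r_jL_j^q\le\Big(\sum_{i\ge0}N^{qi-i(i+1)/2}\Big)\sum_j\|A_j\|L_j^q<\infty. \tag{11}$$

The stages together have the pair $A+B$, where $B=\sum B_j\in V$. Any given moment of a log-likelihood derivative, in a family used at stage $j$, is bounded by a fixed power of $L_j$. So (11) gives regularity. With $q=N$ it also bounds the total mass and $\|B\|$ by a multiple of $\|A\|_{C^{k_0}}$, for a suitable $k_0$.

Choose a basis of $V$ consisting of pairs of families, and let $A_0$ be half their average. For small $\delta_0$, the element $A_0-B$ is a positive combination of the basis with mass below $3/4$, and the stages have mass below $1/4$. Together they give $A_0+A$. □

Let $J_k$ be the space of jets at the origin of objects $(w,A)$. Here $w$ is a function, taken to order $k$, and $A$ is a compatible pair, taken to weight $k$.

LEMMA 2. *The pairs $A_u$ are compatible, and the jets of the objects $(e^u,A_u)$ span $J_k$.*

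PROOF. Put $s_i=\partial_iu$ and $h_{ij}=\partial_i\partial_ju$. For $A_u$ we have $D_i\mu_j=e^{u(\phi)}s_i(\phi)s_j(\theta)$. Differentiation gives

$$g_{ij}=e^us_is_j,\qquad T_{ijk}=e^us_is_js_k,\qquad F_{kl,ij}=e^u(h_{kl}+s_ks_l)s_is_j,$$

$$D_k\partial_j\mu_i|=e^uh_{ij}s_k,\qquad D_kD_l\partial_j\mu_i|=e^u(h_{kl}+s_ks_l)h_{ij}. \tag{12}$$

Also $D_iD_k\mu_j|=e^u(h_{ik}+s_is_k)s_j$, and (2) gives $Q_{ijkl}=e^us_is_js_ks_l$. Hence (B1)–(B3) hold. These are pointwise forms of the familiar differentiation rules for likelihood moments [Bartlett (1953), Skovgaard (1986)].

Suppose that a linear functional on $J_k$ vanishes on all $(e^u,A_u)$. The jet of $A_u$ is at least quadratic in the derivatives of $u$. The constant and linear terms therefore show that the functional does not involve $w$. By integration it vanishes on the pair of every regular family. By Lemma 1 it vanishes on every compatible pair on $\mathbf T$. Every compatible germ extends to such a pair, by a cutoff followed by $\Pi$. So the functional is zero. □

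REMARK. Any linear identity between jets which holds for all $A_u$ thus holds for all compatible pairs. In particular, compatibility is preserved by reparametrisation and by restriction to submanifolds. The formal moments (3) have the same symmetries and transformation laws as true ones.

For $u$ on $\mathbf T$, the average of $A_u$ over simultaneous translations of $\phi$ and $\theta$ depends only on $t$. Let $\Sigma_m(u)$ be its Taylor term of weight $m$. It lies in the space $W_m$ whose elements consist of a form of degree $m$ in $t$ and a symmetric matrix of forms of degree $m-2$.

The next lemma is the reason why no inequality appears beyond the fourth order. The device of testing near a double zero of a nonnegative function is borrowed from the study of $L^p$-dissipativity [Langer and Maz'ya (1999)].

LEMMA 3. *For $m\ge5$ the convex cone generated by the $\Sigma_m(u)$ is the whole of $W_m$.*

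PROOF. Let $\sigma$ be a linear functional which is nonnegative on the cone. We must show that $\sigma=0$.

It is enough to show that $\sigma$ vanishes on the cone. For then, by integration and Lemma 1, it vanishes on the weight $m$ term of every translation-invariant compatible pair. Any element of $W_m$, multiplied by a cutoff in $t$, is such a pair.

Composing $u$ with a nonsingular integer matrix transforms $\Sigma_m(u)$ by that matrix. By scaling and density, the closed cone is invariant under $GL_n(\mathbf R)$. For odd $m$ the matrix $-I$ acts as $-1$, and we are done.

For even $m$, average $\sigma$ over the orthogonal group. If the average vanishes on the cone, then so does $\sigma$. We may therefore assume $\sigma$ invariant. Then, for some constants $a,b,c$,

$$\sigma(\Sigma_m(u))=\operatorname{av}\Big[e^u\Big\{a\,\mathcal L^{m/2}u+b\,\mathcal L^{m/2-2}\sum_{i,j}\partial_i\partial_j(\partial_iu\,\partial_ju)+c\,\mathcal L^{m/2-1}|\partial u|^2\Big\}\Big], \tag{13}$$

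where $\mathcal L$ is the Laplacian.

If $p=e^u$ depends on one coordinate $y$, then (13) equals

$$\operatorname{av}\big[p^{(m-2)}\{au''+(b+c)u'^2\}\big].$$

Take $p=p_0+\varepsilon^2+\gamma\varepsilon^2\beta(y/\varepsilon)$. Here $p_0$ is smooth and periodic, equal to $y^2$ near 0 and positive elsewhere, $\beta$ is smooth with compact support, and $\gamma$ is small. Where $p_0=y^2$, only $\beta$ contributes to $p^{(m-2)}$. As $\varepsilon\to0$, the integral over a period is therefore

$$\varepsilon^{3-m}\Big\{\gamma\int\beta^{(m-2)}(y)\,\frac{2a(1-y^2)+4(b+c)y^2}{(1+y^2)^2}\,dy+O(\gamma^2)\Big\}+O(1),$$

where the braces do not depend on $\varepsilon$. Unless $a=b+c=0$, the fraction is not a polynomial, and $\beta,\gamma$ can be chosen to make the braces negative. Hence $a=b+c=0$. This settles the case $n=1$.

For $n\ge2$ and $u$ depending on two coordinates, (13) is now

$$-2c\operatorname{av}\big[e^u\mathcal L^{r}\det(\partial_i\partial_ju)_{i,j\le2}\big],\qquad r=m/2-2.$$

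For $u=\gamma\{\cos y_1+\cos y_2+\cos(y_1+y_2)\}$ the average is $\frac14(-1)^r(2+2^r)\gamma^3+O(\gamma^4)$. This takes both signs, so $c=0$. □

PROOF OF THEOREM 2. Part (i) follows by integrating the formulae in the proof of Lemma 2 over the sample space, and by differentiating $\int p=1$.

For (ii), identify a neighbourhood of $\theta_0$ with a neighbourhood of $0\in\mathbf T$. Let $A$ be the given pair and put $k=k_0+6$. We first show that the jet of $(1,A)$ is interior to the convex cone generated in $J_k$ by the jets of the $(e^u,A_u)$. It suffices to prove that $\Lambda(1,A)>0$ for every nonzero functional $\Lambda$ which is nonnegative on this cone.

Write $\Lambda(e^u,A_u)=e^{u(0)}P$. Then $P$ is a nonnegative polynomial in the derivatives of $u$ at 0, and it is nonzero by Lemma 2. Give a derivative of order $j$ the weight $j$. Let $P_m$ be the nonzero part of $P$ of highest weight. Replacing $u(y)$ by $u(\lambda y)$ and letting $\lambda\to\infty$ shows that $P_m\ge0$.

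Suppose that $m\ge5$. The function $e^uP_m$ is a fixed combination of derivatives of weight $m$ of $(e^u,A_u)$ on the diagonal. For periodic $u$, its average over $\mathbf T$ is therefore $\sigma(\Sigma_m(u))$ for a fixed functional $\sigma$. This average is nonnegative, so $\sigma=0$ by Lemma 3. A nonnegative continuous function with zero average vanishes, and every jet is that of a periodic function. Hence $P_m=0$, a contradiction.

Thus $P$ has weight at most 4. It is then affine in the third and fourth derivatives of $u$. Being nonnegative, it cannot involve them. So $P=P(s,h)$ is a combination of 1 and the polynomials whose expectations appear in (3).

Each of these polynomials, multiplied by $e^u$, is the value at $(e^u,A_u)$ of a known functional. For $1$, $s_i$ and $h_{ij}+s_is_j$ the functionals are $w$, $\partial_iw$ and $\partial_i\partial_jw$. For the others they are the right sides of (3), by the proof of Lemma 2. By the spanning property, $\Lambda$ is the corresponding combination of these functionals. Consequently

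$$\Lambda(1,A)=\mathbf E\,P(s,h)>0,$$

since $(s,h)$ has a density. This proves that the jet is interior.

For small $\varepsilon>0$, the jet of $(1-\varepsilon,A-\varepsilon A_0)$ is therefore a finite sum of jets of objects $(e^{u_j},A_{u_j})$, positive coefficients being absorbed into the $u_j$. Replace $e^{u_j}$ by $(1-\varepsilon)e^{u_j}/\sum_ie^{u_i}$. This does not change the jets. It gives a family on a finite set with constant mass $1-\varepsilon$, contributing a pair $A'$.

The germ $E=(A-A')/\varepsilon-A_0$ is compatible and has zero jet to weight $k$. Let $\chi$ be a cutoff equal to 1 near 0, and put

$$E_\delta=\Pi\big(\chi(\phi/\delta)\chi(\theta/\delta)E\big).$$

Then $E_\delta=E$ near $(0,0)$, and $\|E_\delta\|_{C^{k_0}}=O(\delta)$. For small $\delta$, Lemma 1 realises $A_0+E_\delta$. Give that family the mass $\varepsilon$ and adjoin the finite one. The total mass is 1, and near $(0,0)$ the pair is exactly $A$. □

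PROOF OF THEOREM 3. Direct calculation gives compatibility, with

$$g=\psi'',\qquad T=\psi''',\qquad Q=\psi''''+3\psi''^2.$$

The remaining equations of (3) say that $h$ has mean $-\psi''$ and variance $\varepsilon$, and is uncorrelated with $s$ and $s^2$. Taking $h$ normal and independent of $s$ proves the statements about admissibility.

Suppose that a regular family realises the geometry near the diagonal of an interval containing 0. Put $X_\theta=s(\theta)+\psi'(\theta)$ and

$$f(\theta,\omega)=e^{\psi(\theta)}\,\mathbf E_\theta\, e^{i\omega X_\theta}.$$

Then

$$\Big|\frac{\partial f}{\partial\theta}+i\frac{\partial f}{\partial\omega}\Big|=e^\psi\big|\omega\,\mathbf E_\theta\big[(h+\psi'')e^{i\omega X_\theta}\big]\big|\le e^\psi|\omega|\sqrt\varepsilon .$$

If $\varepsilon=0$, then $f$ is holomorphic in $\theta+i\omega$. So $e^{\psi}=f(\cdot,0)$ is analytic, which is false.

Suppose next that there are realisations on $I$ for a sequence $\varepsilon\to0$. Since $\mathbf E_\theta X_\theta^2=\psi''+\psi'^2$, the functions $f$ are locally uniformly bounded and Lipschitz. A subsequence converges locally uniformly. The limit satisfies the Cauchy–Riemann equation weakly and so is holomorphic. This gives the same contradiction. □

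PROOF OF THEOREM 4. *Step 1: reduction to a torus.* Embed $M$ in a torus, with tubular retraction $\pi$. Extend $(g,T,Q)$ to a smooth field with values in the set $\mathcal O$ of the larger dimension. To do so, adjoin independent standard normal components in the normal directions along $M$, and then use openness, convexity and a partition of unity.

By (S1), some preferred point metric on the torus has these three tensors. The difference between $g^\phi$ and its restriction to $M$ vanishes to second order on the diagonal, and its $F$ lies in the kernel of $S$. Pull this difference back by $\pi$, multiply by a cutoff in $\phi$ equal to 1 near $M$, and add it. The three tensors are unchanged, and the restriction is now $g^\phi$. We may thus assume that $M=\mathbf T$.

Choose the quadratic and cubic terms of a function $d$ so that (B1) and (B2) hold [Matumoto (1993)]. Let $A$ be the resulting pair, cut off away from the diagonal. Fix $\varepsilon>0$ so small that the field $(g,T,Q)$ of $(A-\varepsilon A_0)/(1-2\varepsilon)$ lies in $\mathcal O$. Below, *small* means as small as we please in any prescribed $C^k$ norm. Taylor terms are taken in $t$, with coefficients depending on $\phi$.

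*Step 2: the law of the score.* We use the standard pyramid construction of the calculus of variations [see Dacorogna (2008)]. Let $s_0,\dots,s_n$ be the vertices of a simplex with 0 in its interior. The function $\max\{0,\min_j(1+s_j\cdot y)\}$ has compact support. On that support its gradient has the unique centred law on the vertices. Fill almost all of $\mathbf T$ with disjoint rescaled copies and smooth the result. This law is then a limit of the laws of uniformly bounded gradients of smooth periodic functions.

Mixtures of such simplex laws approximate any centred law in its first four moments. Hence the convex hull of the moment triples of periodic gradients contains $\mathcal O$. By compactness there are periodic $u_1,\dots,u_J$ whose triples contain our field in the interior of their convex hull. The field is then their combination with smooth weights $w_j(\theta)>0$ of sum 1.

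Put $c_j=w_1+\dots+w_j$ and $c_0=0$. Let $\beta$ be a smooth step, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For small $\delta$ put

$$\chi_j(\theta,\tau)=\beta\big((\tau-c_{j-1})/\delta\big)\,\beta\big((c_j-\tau)/\delta\big).$$

On the sample space $[0,1]\times\mathbf T$ take the density proportional to

$$\exp\Big\{\lambda^{-1}\sum_j\chi_j(\theta,\tau)\,u_j(y+\lambda\theta)\Big\},\qquad\lambda\in\mathbf N .$$

After a translation of $y$, the moments of its score are smooth functions of $(\theta,1/\lambda)$. As $\lambda\to\infty$, the $r$th moment tends in $C^\infty$ to

$$\sum_j(w_j-b_r\delta)\operatorname{av}\big[(\partial u_j)^{\otimes r}\big],$$

where $b_r$ is a constant. Give this family the mass $1-2\varepsilon$ and subtract its contribution from $A-\varepsilon A_0$. The remainder is compatible and has small $g$, $T$ and $Q$.

*Step 3: corrections of a given weight.* For smooth $w>0$ and periodic $u$, consider the measures $\lambda^{-m}w(\theta)e^{u(y+\lambda\theta)}$ on $\mathbf T$, relative to the uniform distribution. Adjoin one point, so that the total mass is a fixed and arbitrarily small constant. As $\lambda\to\infty$, the contribution of that point tends to zero in $C^\infty$.

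A Taylor term of weight $j$ of the remaining contribution is $\lambda^{-m}$ times a polynomial in $\lambda$ of degree at most $j$. So the terms of weight below $m$ tend to zero, and the term of weight $m$ tends to $w(\phi)\Sigma_m(u)$.

In a compatible pair, $g$ and $T$ determine the terms of weight at most 3. Together with $F$ they determine the term of weight 4 in $G$. By (2), the $F$ of our remainder is small modulo the kernel of $S$.

To remove the part in the kernel, use the construction with $m=4$, with $w|\gamma|^{-3}$ in place of $w$, and with

$$u=\gamma\{\cos\xi\cdot y+\cos\eta\cdot y+\cos(\xi+\eta)\cdot y\}.$$

By (12), for independent $\xi,\eta\in\mathbf Z^n$ the limiting contribution to $F(xx,x'x')$ is

$$-\tfrac12\operatorname{sgn}(\gamma)\,w\,\big(\xi(x)\eta(x')-\xi(x')\eta(x)\big)^2+O(\gamma).$$

Every smooth coefficient is a difference of positive ones. By (S3), finitely many such corrections make $F$ small.

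Of the terms of weight at most 4, only the quartic term of the divergence is left. We cancel it by changing our choice of $d$, keeping $g^\phi$ fixed. This changes $G$ only by $O(|t|^4)$.

Now treat $m=5,\dots,k_0+3$ in turn. By Lemma 3, every smooth $W_m$-valued function is a finite sum of terms $w(\phi)\Sigma_m(u)$ with $w>0$. So the term of weight $m$ can be made small, with an arbitrarily small effect on lower weights. We keep the total mass of all the corrections below $\varepsilon$.

*Step 4: conclusion.* The remainder $E$ now has small Taylor coefficients up to weight $k_0+3$. Multiply its Taylor polynomial by a fixed cutoff $\chi(t)$, and the rest by $\chi(t/\delta)$. For small $\delta$ the sum $\tilde E$ has $C^{k_0}$ norm below $\varepsilon\delta_0$. It equals $E$ near the diagonal and so is compatible.

Lemma 1 realises $A_0+\tilde E/\varepsilon$. Adjoin that family with mass $\varepsilon$. The total mass is at most 1, and the total pair equals $A$ near the diagonal. □

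PROOF OF THEOREM 5. Condition (B1) holds for (4). Work in normal coordinates at a point, taken as the origin. There $v=t$ up to terms of third order.

Let $\Psi=v+B(v,v)+O(|v|^3)$. The cubic term of $d$ is $\langle B(t,t),t\rangle$, and (1) gives

$$T(y,y,x)=-4\langle B(x,y),y\rangle .$$

At $(y,y,y)$ the right side of (B2) is $-12\langle B(y,y),y\rangle$. So (B2) forces the cubic term of $d$ to vanish, and then $T=0$. The tensor $\langle B(\cdot,\cdot),\cdot\rangle$ is now symmetric in its first two arguments and skew in its last two, and hence zero. Conversely, $B=0$ gives (B2) with $T=0$.

Now write $\Psi=v+B(v,v,v)+O(|v|^4)$. We use the standard expansions

$$|v|^2=|\theta-\phi|^2-\tfrac13R(\phi,\theta,\theta,\phi)+\cdots,\qquad |\partial_yv|^2=g(y,y)+\tfrac13R(v,y,y,v)+\cdots .$$

The second gives

$$F(xx,yy)=2\langle x,y\rangle^2+\rho(xx^t,yy^t)+12\langle B(x,x,y),y\rangle .$$

Since $T\equiv0$, (S2) shows that (B3) is equivalent to

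$$\langle B(x,x,y),y\rangle=\langle B(y,y,x),x\rangle .$$

Differentiating in $y$ at $y=x$ gives $\langle B(x,x,x),y\rangle=\langle B(x,x,y),x\rangle$. This says that $B$ is a totally symmetric 4-tensor, and the converse is clear. Writing $B=-C/18$ proves (5).

We can now evaluate (3). Write $I$ for the form $\operatorname{tr}XY$. Then $F=2I+\rho-\frac23C$. By (2) the fourth cumulant of $s$ is $-C$, so that $\mathbf{Cov}(ss^t)=2I-C$. Next,

$$d=\tfrac12|v|^2-\tfrac1{18}C(v,v,v,v)+O(|v|^5).$$

The first expansion then gives $\mathbf E\,h_{ij}s_k=0$ and $\mathbf{Cov}(h+ss^t,h)=\rho+\frac43C$. Since $\mathbf{Cov}(h+ss^t,ss^t)=F$, we find

$$\mathbf{Cov}(h,ss^t)=\tfrac13C+\rho,\qquad \mathbf{Cov}(h)=C .$$

Thus the form in (ii) is the variance of $\operatorname{tr}(Xh)+s^tYs$, and both terms are uncorrelated with $s$. Admissibility implies (i) and (ii). Their strict versions are conditions (a) and (b) of Section 2.3. Theorem 2 completes the proof. □

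PROOF OF THE COROLLARY. On a common eigenspace of $C$ and $\rho$, with eigenvalues $y$ and $r$, condition (ii) of Theorem 5 reads

$$(y/3+r)^2\le y(2-y). \tag{14}$$

This region is an ellipse. On it $r$ has the extreme values $(-1\pm\sqrt{10})/3$, attained at $y=1\mp1/\sqrt{10}$.

For $n=1$ we have $r=0$ and $y=\gamma^2$, so (14) becomes $0\le\gamma^2\le9/5$. Inside this range the kurtosis $3-\gamma^2$ exceeds 1, and a suitable density exists. This proves (i).

For constant curvature put $k=2K/3$. The conditions on $C$ are convex and invariant under rotation. By averaging we may take $C(X,X)=c\{(\operatorname{tr}X)^2+2\operatorname{tr}X^2\}$. The eigenvalues are

$$(y,r)=(2c,\,-k)\quad\text{and}\quad(y,r)=\big((n+2)c,\,(n-1)k\big),$$

on trace-free matrices and on multiples of the identity, respectively. A spherically symmetric density as in Theorem 5(i) exists whenever $(n+2)c<2$, since $\operatorname{Var}|s|^2=n\{2-(n+2)c\}$.

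The second eigenspace gives the necessity in (iii). For $n=2$ the two eigenspaces together give $|k|\le(\sqrt{10}-1)/3$, that is, $|K|\le K_*$. Restricting condition (ii) of Theorem 5 to a tangent plane gives the same bound for every sectional curvature in any dimension.

For sufficiency, note that $k=0$ with small $c>0$ satisfies both inequalities strictly. By convexity it is enough to satisfy them weakly at the two endpoints.

For $n=2$ take $4c=1-1/\sqrt{10}$ at the upper endpoint and $2c=1-1/\sqrt{10}$ at the lower. One inequality is then an equality. The other reads $0.37<0.57$ and $0.07<0.86$, respectively, to two decimals. Only the curvature at $\theta_0$ enters, so (ii) follows.

For $n\ge3$ take $(n+2)c=1\mp1/\sqrt{10}$ and $(n-1)k=(-1\pm\sqrt{10})/3$. It suffices that

$$2c/3+|k|\le2\sqrt{c(1-c)} .$$

After multiplication by $\sqrt{n+2}$, the left side decreases with $n$ and the right side increases. At $n=3$ the inequality reads $0.452<0.687$ and $0.869<0.881$, to three decimals. This proves (iii).

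In (iv), $g^\phi(\theta)=g(\phi)$ in the common chart, and $T=0$ makes $g$ constant. Hence $\Psi=v$ and $C=0$. So $h=-g$ almost surely, for all $\theta$ at once by continuity. Taking an origin in the chart,

$$\ell(\theta)-\ell(0)=\theta^ts(0)-\tfrac12\theta^tg\theta .$$

Normalisation determines the moment generating function of $s(0)$. This statistic is therefore sufficient and has the law $N(g\theta,g)$. □
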